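\documentclass[onecolumn,amssymb,amsmath,prl]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Activation barriers near phase transitions in sparse neuronal networks with arbitrary coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long a finite network waits for a burst in the cortical model of Lee, Lopes, and Goltsev. The $N$ neurons are updated in discrete time on a fixed directed Erd\H{o}s--R\'enyi graph. The mean degree and the synaptic efficacies are arbitrary, and spikes are transmitted with any probability strictly between zero and one. Below a nondegenerate saddle-node bifurcation of a stable steady state, we prove that the waiting time is $\exp[(1+o(1))NB]$, where $B$ is an explicit constant times $(n_c-n)^{3/2}$. Here first $N\to\infty$, and then the noise intensity $n$ tends to its critical value $n_c$. On the damped side of a nonresonant supercritical Hopf bifurcation we obtain, in the same sense, a quartic Landau barrier for small amplitudes. In both cases the role of temperature is played by a weighted sum of single-neuron power spectra at the critical frequency. The proof rests on an entropy bound which shows that the inputs of a typical neuron stay nearly independent along rare trajectories of small cost per neuron.
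\end{abstract}

\maketitle

A neuronal network close to a phase transition can stay quiet for a long time and then produce a large burst. Lee, Lopes, and Goltsev \cite{LLG} found such bursts in simulations of excitatory and inhibitory neurons driven by shot noise. The bursts were almost identical and appeared just below a saddle-node bifurcation, where the rate equations predict rest. The authors attributed them to the finite size of the network and left their mechanism open. They also stressed that knowing the bifurcation does not settle the critical phenomena, and they represented finite-size effects by white-noise forces. If such forces are postulated, a barrier with exponent $3/2$ follows from classical theory \cite{DK,FW}. The difficulty is to derive the forces. On a fixed sparse graph the activities are not a Markov process, and a rare fluctuation can exploit the particular wiring.

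Switching rates have been calculated for fully connected populations \cite{Bressloff} and in the annealed approximation for networks \cite{HA}. Theorems on fluctuations, large deviations, and long-time stability are available when the degrees diverge \cite{CLP,MacLaurin,AN}. At finite mean degree, the tree-like structure gives typical behavior over bounded times \cite{DGZ,LRW}, and large deviations over bounded times are known after averaging over the graph \cite{BOPR}. On a fixed graph, exponentially long survival is known for the monotone threshold contact process \cite{CD,MV}. In linear response theories, single-neuron fluctuations serve as the source of population fluctuations \cite{GS,LDL}; these are approximations for typical fluctuations. We know of no earlier determination of an activation barrier on a fixed sparse graph for dynamics that is neither monotone nor reversible.

Here we find the leading asymptotics of the barriers, including their constants, at both bifurcations of the cortical model. We use the discrete-time dynamics simulated in \cite{LLG} and let $N\to\infty$ before approaching the critical point. We assume neither weak coupling nor large degree. The bifurcation itself is a hypothesis on the two-dimensional rate equations. The proof reduces rare trajectories to deterministic trajectories with a small force, shows that these cannot build up information about the wiring, and then calculates the noise that remains.

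\emph{Model.} Each of $N$ neurons is independently of type $a\in\{e,i\}$ with probability $g_a>0$. Each directed edge is present independently with probability $c/N$, where $c>0$ is fixed. The graph is drawn once. Neuron $v$ has a set $\partial v$ of $K_v$ inputs and a state $x_v\in\{0,1\}$. Its input reaches the threshold $V_{th}>0$ with probability
\begin{equation}
p_v(x)=\PP\Big(q\xi+\sum_{u\in\partial v}J_{a(u)}\xi_u\ge V_{th}\Big),
\label{p}
\end{equation}
where $q>0$ and $J_e>0>J_i$. The $\xi_u$ are independent Bernoulli variables with means $\kappa x_u$, and $\kappa\in(0,1)$ is the parameter $\tau f$ of \cite{LLG}. The shot noise $\xi=0,1,\dots$ is independent of them and has weights proportional to $\exp[-(\xi-n)^2/2\sigma_0^2]$. Equation (\ref{p}) defines a multilinear function on $[0,1]^N$.

At each step a neuron of type $a$ is updated with probability $\mu_a\in(0,1]$. Thus, given $X_t$, the states $X_{t+1}(v)$ are independent with means
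\[
\Phi(X_t)_v=(1-\mu_{a(v)})X_t(v)+\mu_{a(v)}\,p_v(X_t).
\]

\emph{Rate equations.} Let $\rho_a(x)$ be the average of $x$ over neurons of type $a$. The rate equations of \cite{LLG}, written for one time step, are $\rho\mapsto F(\rho)$ with
\[
F(\rho)_a=(1-\mu_a)\rho_a+\mu_a\Psi(\rho_e,\rho_i).
\]
Here $\Psi=\PP(q\xi+J_ek_e+J_ik_i\ge V_{th})$, and the $k_a$ are independent Poisson variables with means $\kappa cg_a\rho_a$.

\emph{Steady states.} Let $\rho_e=\rho_i=\rho_c$ be a steady state at $n=n_c$ whose Jacobian has an eigenvalue $\lambda=e^{i\omega}$. We write $\Psi_a=\partial\Psi/\partial\rho_a$ and $\Psi_n=\partial\Psi/\partial n$ at this point. The left eigenvector is
\begin{equation}
\ell_a=\frac{\Psi_a}{\lambda-1+\mu_a},\qquad \ell_e\mu_e+\ell_i\mu_i=1,
\label{ell}
\end{equation}
where the second identity is the characteristic equation.

As $N\to\infty$, the directed paths ending at a neuron form a Poisson Galton--Watson tree, its \emph{in-tree}. We denote its first $k$ levels, with their types, by $\T^k$. Prescribe the value $\rho_c$ at depth $k$ and calculate $m_v=p_v(m)$ towards the root. The result $m^{(k)}$ is a bounded martingale in $k$. Its limit $m^*$ gives the steady activity of each neuron. Start the dynamics on the tree from independent states with means $m^*$, and put
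\begin{equation}
C_a(s)=\lim_{t\to\infty}\E\big[\Cov(X_t(o),X_{t+s}(o)\mid\text{tree})\big],\qquad
S_a(\omega)=\sum_{s\in\mathbb Z}C_a(s)e^{i\omega s},
\label{spectrum}
\end{equation}
for a root $o$ of type $a$. We show below that the limit exists and decays exponentially in $|s|$, and that $S_a(\omega)>0$. The noise strength that enters the barriers is
\begin{equation}
\Sigma(\omega)=\frac{\Psi_e^2S_e(\omega)}{g_e}+\frac{\Psi_i^2S_i(\omega)}{g_i}.
\label{Sigma}
\end{equation}

The spectra obey closed equations. Averaging Eq.~(\ref{corr}) below over the tree gives $C_a(s)=P_a(s)-P_a(\infty)$ for $s\ge0$, where
\[
P_a(s)=(1-\mu_a)^s\rho_c+\sum_{j\ge1}\pi_a(s,j)\,\Psi^{(2)}\big(P_e(j),P_i(j)\big).
\]
Here $\pi_a(s,j)$ is the probability that the last updates up to times $0$ and $s$ are $j$ steps apart. The function $\Psi^{(2)}$ is the probability of reaching the threshold in two trials with independent shot noises. The trials share a Poisson number of spikes of type $b$ with mean $\kappa^2cg_bP_b$, and each has a further Poisson number with mean $\kappa cg_b(\rho_c-\kappa P_b)$.

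\emph{Activation barriers.} In both theorems the neurons start independently, with the activity $\rho_n$ of the stable steady state near $\rho_c$. Probabilities refer to the graph and the dynamics together.

\begin{theorem}[saddle-node bifurcation]
Let $\lambda=1$ and let the other eigenvalue lie in $(-1,1)$. Assume $\Psi_n>0$ and $\Psi''>0$, where $\Psi''=d^2\Psi(\rho,\rho)/d\rho^2$ at the critical point. Let $t_b$ be the first time at which $\rho_e(X_t)\ge\rho_c+A_0$, where $A_0>0$ is a sufficiently small constant, and put
\begin{equation}
B=\frac{8\sqrt2}{3}\,\frac{\Psi_e/\mu_e+\Psi_i/\mu_i}{\Sigma(0)\sqrt{\Psi''}}\,\big[\Psi_n\,(n_c-n)\big]^{3/2}.
\label{BSN}
\end{equation}
For every $\eta>0$ and all $n<n_c$ close enough to $n_c$, with probability tending to one as $N\to\infty$,
\begin{equation}
e^{(1-\eta)NB}\le t_b\le e^{(1+\eta)NB},
\label{law}
\end{equation}
and $|\rho(X_{t+1})-F(\rho(X_t))|\le(n_c-n)^{1/2}$ for all $t\le e^{2NB}$.
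\end{theorem}

The last statement accounts for the similarity of the bursts: throughout this period, every excursion follows the rate equations up to small errors.

If $\lambda^j\ne1$ for $j=1,\dots,4$, the steady state and its eigenvalue $\lambda_n$ depend smoothly on $n$. There is then a complex polynomial coordinate $z$, depending smoothly on $n$, in which $F$ reads \cite[Chap.~4]{Kuz}
\begin{equation}
z\mapsto\lambda_nz\big[1-(b+ib')|z|^2\big]+O(|z|^4).
\label{normal}
\end{equation}
We normalize $z$ so that its linear part at $n_c$ is $\ell\cdot(\rho-\rho_c)$, and we evaluate $b$ at $n_c$.

\begin{theorem}[supercritical Hopf bifurcation]
Let $\lambda^j\ne1$ for $j=1,\dots,4$ and $b>0$. Let $t_b$ now be the first time at which $|\ell\cdot(\rho(X_t)-\rho_n)|\ge A$. Fix $\eta>0$ and $C_0>0$. For all sufficiently small $A$, and all $n$ with $|n-n_c|\le C_0A^2$ and $\gamma_r\equiv1-|\lambda_n|\ge0$, Eq.~(\ref{law}) holds with probability tending to one as $N\to\infty$, where
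\begin{equation}
B=\frac{2\gamma_rA^2+bA^4}{\Sigma(\omega)}.
\label{BH}
\end{equation}
\end{theorem}

At the saddle-node point $\Psi_e-|\Psi_i|=1$, so $\Psi_e+|\Psi_i|>1$. A flipped neuron therefore changes more than one other neuron on average, and the usual coupling of two trajectories does not contract. The proof works with variances and entropies instead.

In what follows, $\langle\cdot\rangle$ is the average over neurons, $h(m)=m(1-m)$, $H$ is the binary entropy, and $D$ is the relative entropy. Constants $C,c'>0$ are uniform for $n$ near $n_c$. We repeatedly use the entropy inequality $\E_\nu f\le D(\nu\|P)+\log\E_Pe^f$. We also use two results on a sum of $N$ variables bounded by one whose dependency graph has degrees less than $M$. The centered sum is sub-Gaussian with variance parameter $CNM$ \cite{Janson}, and its $r$th cumulant is at most $2^{r-1}r^{r-2}NM^{r-1}$ in absolute value \cite[Chap.~9]{FMN}. We always let $N\to\infty$ with everything else fixed, and we ignore the $o(N)$ neurons whose relevant neighborhoods contain cycles.

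\emph{Loss of memory.} Each synapse may fail, and with probability at least $(1-\kappa)^{K_v}$ all of them fail. Hence
\begin{equation}
|\partial_up_v|\le\kappa,\qquad h(p_v)\ge1/M_v,\qquad M_v\equiv e^{C(1+K_v)}.
\label{basic}
\end{equation}
For independent $Y_u\in[0,1]$ with means $m_u$,
\begin{equation}
\Var p_v(Y)=\sum_{\emptyset\ne S\subset\partial v}[\partial_Sp_v(m)]^2\prod_{u\in S}\Var Y_u,\qquad
\sum_{\emptyset\ne S\subset\partial v}[\partial_Sp_v(m)]^2\prod_{u\in S}h(m_u)\le\kappa\,h(p_v(m)).
\label{ES}
\end{equation}
The identity is the orthogonal expansion of a multilinear function \cite{EfronStein}. For the inequality, write $p_v(x)=f(\kappa x)$, where $f$ is multilinear with values in $[0,1]$. Apply the identity to $f$ and to Bernoulli variables with means $\kappa m_u$. The variance is at most $h(p_v(m))$, and its term $S$ is at least $\kappa^{-|S|}$ times the corresponding term in the inequality.

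Call $\Var Y/h(\E Y)\le1$ the \emph{relative variance} of $Y\in[0,1]$. Fix $\kappa'\in(\kappa,1)$ and $\theta<1$ with $\theta^2>1-(1-\kappa')\min\mu_a$. By the Cauchy--Schwarz inequality,
\begin{equation}
\big[(1-\mu)\sqrt{h_1}+\mu\sqrt{\kappa'h_2}\,\big]^2\le\big[1-(1-\kappa')\mu\big]\big[(1-\mu)h_1+\mu h_2\big].
\label{CS}
\end{equation}
Suppose that a neuron and its inputs have relative variances at most $w$, and that the inputs are independent. Since $h$ is concave, Eqs.~(\ref{ES}) and (\ref{CS}) bound its relative variance after applying $\Phi$ by $\theta^2w$, with room to spare. In particular, on a tree and for every initial state $x$,
\begin{equation}
\E_x(\Phi^jX_t)_v=(\Phi^{t+j}x)_v,\qquad \Var_x(\Phi^jX_t)_v\le\theta^{2j}.
\label{forget}
\end{equation}
The same holds for independent initial states with means $x$. Similarly, $\E(m^*-m^{(k)})^2\le\kappa^k$. Finally, on a tree $(\Phi^jm)_v$ is multilinear in $m$, so its partial derivatives lie in $[-1,1]$.

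\emph{Counting networks.} Give the neurons independent, identically distributed private random variables, with joint law $P$. A \emph{labeling} is built in finitely many rounds. In each round, every neuron appends to its label a symbol from a finite alphabet. The symbol is computed from its type, its private variable, its label, and the unordered list of the labels of its inputs. A \emph{probe} is an extra neuron with a fresh type and private variable, whose Poisson$(c)$ inputs are chosen uniformly in the network. Let $\hat Q$ be the empirical law of the final labels, and $\hat Q^\circ$ the law of the label of a probe. The following is a directed form of the counting bounds in \cite{BC,BS}.

\begin{lemma}\label{count}
Fix a labeling. With probability tending to one, the graph is such that every law $\nu$ of the private variables satisfies
$\E_\nu D(\hat Q\|\hat Q^\circ)\le D(\nu\|P)/N+O(N^{-1}\log N)$.
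\end{lemma}

\begin{proof}
First let every neuron choose its inputs as a probe does. By induction on the rounds, the labels equal a prescribed list $(s_v)$ if and only if each neuron $v$, fed with the prescribed labels of its inputs, returns $s_v$. These events are independent, so the list has probability $\prod_v\hat Q^\circ(s_v)$. At most $e^{N\,\mathrm{entropy}(\hat Q)}$ lists have a given empirical law, and there are polynomially many such laws. Hence $\E\exp[ND(\hat Q\|\hat Q^\circ)]\le N^{O(1)}$.

A simple graph with at most $2cN$ edges is at most $e^{c+2c^2}$ times more likely in the Erd\H{o}s--R\'enyi model. By Markov's inequality, the same polynomial bound therefore holds conditionally on a typical graph. The entropy inequality completes the proof.
\end{proof}

It suffices to prove the theorems along arbitrary sequences of the parameters $n$ and $A$, and then only countably many labelings occur. Passing to subsequences, we fix graphs that converge locally to the Poisson tree and satisfy Lemma~\ref{count} for all these labelings. From now on the graphs are not random.

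\emph{Rare trajectories.} Conditioning on a rare event correlates the inputs of a neuron. We bound this correlation by the cost of the event, for an initial state that may depend on the graph in any way. Fix integers $T_1$ and $T$. Put $Z(s)=X_s$ for $s\le T_1$, and $Z(T_1+j)=\Phi^jX_{T_1}$ for $j\le2T$. For a law $\nu$ of the trajectory, let $D_v(s)$ be the relative entropy of the joint law of $(Z_u(s))_{u\in\partial v}$ with respect to the product of its marginals. Put $d_v(s)=\min\{1,D_v(s)\}$.

\begin{lemma}\label{rare}
Let $\sigma>0$, and let $E$ be an event of $X_0,\dots,X_{T_1}$ with $\PP_x(E)\ge e^{-\sigma N-o(N)}$. There is $E'\subset E$ obeying the same bound such that, under $\nu=\PP_x(\cdot\mid E')$ and for all $s$,
\[
\langle d_v(s)\rangle\le2\sigma+o(1),
\]
and $\rho(Z(s))$ is within $C\sigma$ of its mean with probability tending to one.
\end{lemma}

\begin{proof}
Replace $Z_v(s)$ by a symbol $*$ if its computation involves a neuron with more than $K_0$ inputs. It then takes finitely many values. Choose $K_0$ so that at most a fraction $\sigma$ of the neurons have a $*$, or an input with a $*$, at any time. Let $W_v=(Z_v(s))_s$.

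We first use the pinning argument of \cite{Montanari,RT}. Under $\PP_x(\cdot\mid E)$, and for uniformly chosen $v_0,v_1,\dots$, the chain rule for mutual information gives
\[
\sum_{j\le\sqrt N}I(W_{v_0};W_{v_j}\mid W_{v_1},\dots,W_{v_{j-1}})=O(1).
\]
So we can fix the values of at most $\sqrt N$ of the $W_v$, at cost $e^{-o(N)}$, in such a way that the mutual information averaged over pairs of neurons tends to zero. This defines $E'$. Under $\nu$, empirical averages of the $W_v$ concentrate, which proves the last assertion.

Now run $k$ independent copies of $\nu$ on the same graph. As reference law, take a fair initial bit at each neuron, common to all copies, followed by the true dynamics. The relative entropy per neuron is at most $\log2+k\sigma+o(1)$. Note that the initial state is paid for only once.

Fix $s$. For a neuron with at most $K_0$ inputs and no $*$ among them, form the array whose rows are $(Z^1_u(s),\dots,Z^k_u(s))$, $u\in\partial v$. Let $\hat D$ be the relative entropy of the empirical law of its columns with respect to the product of the marginals of that law. Otherwise put $\hat D=0$. The array can be recorded in a labeling.

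For a probe, the rows are independent. Their common law concentrates around a mixture of $k$-fold product laws, so it is exchangeable in the limit. Given the symbol counts of each row, a joint empirical law then has probability at most $k^{O(1)}e^{-k\hat D}$, by the usual estimates of multinomial coefficients. Hence $\E e^{k\hat D}\le k^{O(1)}$ for a probe. Lemma~\ref{count} and the entropy inequality give
\[
k\langle\E\hat D_v\rangle\le\log2+k\sigma+O(\log k)+o(1).
\]
For an actual neuron, the columns are independent samples of its inputs under $\nu$. Thus $\E\hat D_v\to D_v(s)$ as $k\to\infty$, uniformly outside the excluded fraction $\sigma$. Divide by $k$ and let $k\to\infty$.
\end{proof}

The use of many copies is akin to the description of the Bethe entropy by graph covers \cite{Vontobel}.

\emph{Forced activity.} For $m\in[0,1]^N$, let $\bar m_v$ be the average of $m$ over the neurons with the same tree $\T^d$ as $v$. We measure the information in $m$ that the local wiring does not explain by
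\[
I_d(m)=\langle H(\bar m_v)-H(m_v)\rangle\ge2\langle(m_v-\bar m_v)^2\rangle .
\]
This is the smallest average relative entropy between Bernoulli$(m_v)$ and Bernoulli$(\pi_v)$, where $\pi$ ranges over functions of $\T^d$. It decreases with $d$. It is continuous in the norm $\langle|m|\rangle$, uniformly in $d$ and $N$.

\begin{lemma}\label{forced}
Let $\delta$ be a sufficiently small power of $2$, and put $L=\log(1/\delta)$. Fix $d$, a time $t\in[L^2,3L^2]$, and numbers $\eta_s\in[\delta,\delta^{0.3}]$. For large $N$ the following holds. If $m(0),\dots,m(t)\in[0,1]^N$ satisfy
\[
m(s)=\Phi(m(s-1))+r(s),\qquad I_d(m(0))\le\delta,\qquad \langle r(s)^2\rangle\le\delta\,\eta_s^2\,e^{-L/(\log L)^{3/4}},
\]
then $I_t(m(t))\le\delta/2$, and
\begin{equation}
\big|\rho(\Phi m(t))-F(\rho(m(t)))\big|\le C\delta+C\sqrt\delta\,\sum_{s\le t}\theta^{t-s}\eta_s .
\label{defect}
\end{equation}
\end{lemma}

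\begin{proof}
It suffices to consider an arbitrary sequence of such trajectories and subsequential limits as $N\to\infty$. The symbol $o(\delta)$ refers to $\delta\to0$ and is uniform in all other choices. Round $m(s)$, $s\ge1$, to multiples of $\delta^{10}$. This costs a constant factor in the bound on $r$, and $O(\delta^9)$ in the conclusions.

(a) \emph{Encoding the force.} We give each neuron independent marks and build from them a random trajectory $Y$. The first mark is a bit $Y_v(0)$ with mean $m_v(0)$. At step $s$, put $\hat Y=\Phi(Y(s-1))_v$ and $\beta=r_v(s)/[\eta_s\E h(\hat Y)]$. If $|\beta|\le1$, the mark is a sign $\pm$ with mean $\beta$, and $Y_v(s)=\hat Y\pm\eta_sh(\hat Y)$. Otherwise the mark is the number $m_v(s)$, and $Y_v(s)=m_v(s)$.

Thus $Y_v(s)\in[0,1]$ is a fixed function of the marked in-tree, with mean $m_v(s)$. A sign adds at most $\eta_s\sqrt{h(\E\hat Y)}/2$ to the standard deviation, and changes $h$ of the mean by a factor $1+O(\eta_s)$. By Eqs.~(\ref{ES}) and (\ref{CS}), the relative variance of $Y_v(s)$ is at most $\alpha_s^2$, where
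\[
\alpha_s=\theta^s+\sum_{j\le s}\theta^{s-j}\eta_j .
\]
In particular, $\alpha_s^4=o(\delta)$ for $s\ge CL$.

In the reference law, the first bit is fair. A later mark is a fair sign with probability $1-\delta^2$, and otherwise a uniform multiple of $\delta^{10}$. The relative entropy of such a mark is at most $CL\min\{1,\beta^2\}+2\delta^2$. By Eq.~(\ref{basic}), $\E h(\hat Y)\ge\mu/M_v$, and degrees above $3L/\log L$ have frequency at most $\delta^2$. The hypothesis on $r$ therefore bounds the total cost of the later marks by $o(\delta)$ per neuron.

Take two independent copies of all marks, giving $Y^1$ and $Y^2$. Let $\E$ denote the limiting average over a uniform root neuron and the marks. Let $\E^\circ$ be the same average with a probe as the root. Inputs are listed in random order. Let $Q$ and $Q^\circ$ be the corresponding laws of the marked in-tree, with the marks of the root erased. The unmarked tree has the same law under both.

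Apply Lemma~\ref{count} to marked trees truncated in depth and degree, and then remove the truncation. The cost per neuron is $2[\log2-\langle H(m(0))\rangle]+o(\delta)$. By the chain rule and convexity, the first bits of the root account for at least $2[\log2-\langle H(\bar m(0))\rangle]$ of the relative entropy, where the average $\bar m$ has depth $d$. Hence $D(Q\|Q^\circ)\le3\delta$, and
\begin{equation}
\E f\le3\delta+\E^\circ(e^f-1)
\label{compare}
\end{equation}
for functions $f$ of the tree and the remaining marks.

(b) \emph{Variance.} From now on $\bar m(s)=\E[m(s)\mid\T^s]$. We write $p(m)$ for the function (\ref{p}) of the root, evaluated at its inputs at time $s$. Put
\[
\gamma=p(m)-p(\bar m),\qquad \gamma_j=p(Y^j)-p(\bar m).
\]
Given the neurons, $\gamma_1$ and $\gamma_2$ are independent, with mean $\gamma$ and variance at most $\alpha_s^2$. Also, $\E^\circ[\gamma\mid\T^{s+1}]=0$. In Eq.~(\ref{compare}), take $f=\pm u\gamma_1$ on roots of type $a$, where the sign may depend on $\T^{s+1}$, and optimize over $u\le1$. This gives
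\begin{equation}
\E\big|\E[\gamma\mid\T^{s+1}]\big|\le C\delta+C\sqrt{\delta\,(\E^\circ\gamma^2+\alpha_s^2)} .
\label{first}
\end{equation}
The choice $f=u\gamma_1\gamma_2$ gives, for every $u>0$,
\begin{equation}
\E[\gamma^2\mid a]\le\E^\circ\gamma^2+ue^u(\E^\circ\gamma^4+\alpha_s^4)+C\delta/u .
\label{second}
\end{equation}
Two copies were needed to have $\alpha_s^4$ here in place of $\alpha_s^2$.

Let $w_s\le1$ be the least number such that $\E[(m-\bar m)^2\mid a]\le w_s\E[h(\bar m)\mid a]$ for both types at time $s$. Put $h_2=\E h(p(\bar m))\ge c'$. The inputs of a probe are independent, and $\partial_Sp(\bar m)$ does not depend on the values of the inputs in $S$. We may therefore average each factor in Eq.~(\ref{ES}) separately, which gives $\E^\circ\gamma^2\le\kappa w_sh_2$. With a small fixed $u$, Eq.~(\ref{second}) becomes
\[
\E[\gamma^2\mid a]\le\kappa'w_sh_2+e_s,\qquad e_s=C(\delta+\alpha_s^4).
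\]

Let $\tilde m=\E[m(s)\mid\T^{s+1}]$ and $h_1=\E[h(\tilde m)\mid a]$. The additional conditioning lowers $\E(m-\bar m)^2$ and $\E h(\bar m)$ by the same amount, so $\E[(m-\tilde m)^2\mid a]\le w_sh_1$. By concavity and Eq.~(\ref{first}),
\[
\E[h(\bar m(s+1))\mid a]\ge(1-\mu_a)h_1+\mu_ah_2-C\sqrt\delta .
\]
Compare $m(s+1)$ with $(1-\mu_a)\tilde m+\mu_ap(\bar m)$. The triangle inequality and Eq.~(\ref{CS}) give
\begin{equation}
\sqrt{w_{s+1}}\le\theta\sqrt{w_s}+C\sqrt{e_s}+C\delta^{0.8}.
\label{recursion}
\end{equation}
Therefore $w_s\le C\delta$ for $s\ge CL$. By Poisson thinning, $\E[p(\bar m)\mid a]=\Psi(\rho(m))$. Equation (\ref{first}) now proves Eq.~(\ref{defect}).

(c) \emph{Large differences.} We improve the bound to $w_s=o(\delta)$. For $k\ge s$, draw two roots independently given $\T^k$, and let $\hat m(s)$ be the difference of their values of $m(s)$. For $k>s$, let $\Delta$ be the difference of their values of $p(m)$. Equation (\ref{compare}) holds for such pairs with $6\delta$ in place of $3\delta$.

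Call a level $l>0$ \emph{rare} if $\E(|\hat m(s)|-l)_+=o(\delta)$, uniformly for $k\ge s\ge C_lL$. The level $1$ is rare. Suppose that $l$ is rare, and fix $\kappa l<l_1<l_2<l_3$. If $|\Delta|>l_1$, then by Eq.~(\ref{basic}) the values of $|\hat m|$ at the inputs sum to more than $l_1/\kappa>l$. So either one of them exceeds $(l+l_1/\kappa)/2$, or two of them exceed $(l_1/\kappa-l)/2K$, where $K$ is the degree. For probes the pairs of inputs are independent, and $\E\hat m^2\le C\delta$. Hence
\begin{equation}
\PP^\circ(|\Delta|>l_1)=o(\delta)+O(\delta^2).
\label{tail}
\end{equation}

Now take $f$ to be $u$ times the indicator that both noisy versions of $|\Delta|$, computed from $Y^1$ and $Y^2$, exceed $(l_1+l_2)/2$. Chebyshev's inequality and Eq.~(\ref{compare}) give
\[
\tfrac12\,\PP(|\Delta|>l_2)\le\big[6\delta+e^u\big(o(\delta)+O(\alpha_s^4)\big)\big]/u .
\]
Since $u$ is arbitrary, this probability is $o(\delta)$. We have $\hat m(s+1)=(1-\mu)\hat m(s)+\mu(\Delta+\hat r/\mu)$, where the difference $\hat r$ of the forces has $\E\hat r^2=o(\delta)$. By convexity, $l_3$ is rare. Since $\kappa<1$, every positive level is rare.

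Equation (\ref{tail}) thus holds for every fixed $l_1>0$ and $s\ge L^2/4$. With $k=s+1$, Jensen's inequality gives $\E^\circ\gamma^4\le\E^\circ\Delta^4\le Cl_1^2\delta+o(\delta)$, so $\E^\circ\gamma^4=o(\delta)$. We may now take $u$ large in Eq.~(\ref{second}), obtaining $e_s=o(\delta)$. By Eq.~(\ref{recursion}), $w_s=o(\delta)$ for $s\ge L^2/3$.

(d) \emph{From variance to information.} Let $M_K$ be the constant in Eq.~(\ref{basic}) for a root of degree $K$, and put $\chi=M_K\gamma_1\gamma_2$. Given the neurons, $\chi$ has mean $\bar\chi=M_K\gamma^2$ and variance at most $2\bar\chi y+y^2$, where $y=M_K\alpha_s^2$. The conditional mean of $\tanh\chi$ is at least $c'\min\{1,\bar\chi\}-Cy^2$. For small $y$, this follows from Taylor's formula if $\bar\chi\le1$, and from Chebyshev's inequality otherwise. For other $y$ it is trivial.

Use $f=u(1+K)\tanh\chi$ in Eq.~(\ref{compare}). The conditional mean of $e^f-1$ is at most $e^{C_u(1+K)}(\gamma^2+\alpha_s^4)$, and $\E^\circ[\gamma^2\mid K]\le Kw_s$ by the Efron--Stein inequality. Hence, for $s\ge L^2/3$,
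\[
\E\big[(1+K)\min\{1,M_K\gamma^2\}\big]\le C\delta/u+C_u(w_s+\alpha_s^4),
\]
and the left side is $o(\delta)$.

Let $m^0$ and $\pi$ be the averages of $p(m(s))$ and $p(\bar m(s))$ over $t/2\le s<t$, with weights proportional to $(1-\mu)^{t-1-s}$. Then $\pi$ is a function of $\T^t$, and $\E(m(t)-m^0)^2\le C\delta^{1.6}$. Since $h(\pi)\ge1/M_K$, relative entropy with respect to Bernoulli$(\pi)$ is at most $C(1+K)$ times the squared Hellinger distance. The triangle inequality and the convexity of the squared distance give
\[
I_t(m(t))\le C\max_{t/2\le s<t}\E\big[(1+K)\min\{1,M_K\gamma^2\}\big]+C\,\E\big[(1+K)\min\{1,M_K(m(t)-m^0)^2\}\big].
\]
Splitting at $K=3L/\log L$ shows that the last term is also $o(\delta)$.
\end{proof}

\emph{Long-time dynamics.} Fix $\delta_0$ so that Lemma~\ref{forced} holds for $\delta\le2\delta_0$, and put $L_0=\log(1/\delta_0)$. Choose $T_0$ so that a change of size $2\theta^{T_0}$ in the norm $\langle|m|\rangle$ changes $I_d$ by at most $\delta_0/2$. Put $d_0=T_0+\lceil3L_0^2\rceil$. Call a state $x$ \emph{good} if $I_{d_0}(\Phi^{T_0}x)\le\delta_0$.

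\begin{lemma}\label{good}
There is $a_0>0$, independent of $n$, such that for large $N$ the states $X_t$, $t\le e^{a_0N}$, are all good with probability at least $1-e^{-a_0N}$.
\end{lemma}

\begin{proof}
For any $x$ and $t\le3L_0^2$, we have $\langle|\Phi^{T_0}X_t-\Phi^{T_0+t}x|\rangle\le2\theta^{T_0}$ except with probability $e^{-c'N}$. This follows from Eq.~(\ref{forget}) and the sub-Gaussian bound, after discarding a small fraction of neurons with large neighborhoods. If $x$ is good and $t\ge L_0^2$, then $I_{d_0}(\Phi^{T_0+t}x)\le\delta_0/2$ by Lemma~\ref{forced} with $r=0$. So $X_t$ is good.

For our independent initial state, $x$ is replaced by a constant vector, and $I_{d_0}(\Phi^{T_0+t}x)=0$ for all $t\le3L_0^2$. The Markov property and a union bound finish the proof.
\end{proof}

Put $\ve=(n_c-n)^{1/2}$ in Theorem 1 and $\ve=A$ in Theorem 2. From now on $o(1)$ refers to $\ve\to0$, after $N\to\infty$. With $\Lambda=\log(1/\ve)$, we choose, up to rounding,
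\[
R=\Lambda(\log\Lambda)^{-1/2},\qquad T=\Lambda(\log\Lambda)^{-1/4},\qquad T_1=\Lambda^4,\qquad M=\ve^{-0.01}.
\]
A neuron is \emph{crowded} if its undirected neighborhood of radius $5T$ contains a cycle or more than $M$ neurons. In the limiting tree, the size of this neighborhood has $j$th moment at most $C_j^T=\ve^{-o(1)}$. The crowded fraction is therefore below $\ve^{100}$. In particular,
\begin{equation}
\langle|\Phi^jm-\Phi^jm'|\rangle\le M\langle|m-m'|\rangle+\ve^{100},\qquad j\le2T.
\label{Lip}
\end{equation}

We shall follow the activity predicted $R$ steps ahead. Its deviation from the rate equations is
\[
\phi(x)=\rho(\Phi^{R+1}x)-F(\rho(\Phi^Rx)).
\]
Call $x$ \emph{central} if $|\rho(\Phi^jx)-\rho_c|\le\ve^{1/2}$ for $j\le2T$. Call it \emph{settled} if $\langle|\Phi^jx-m^*|\rangle\le e^{-c_1T}$ for $T/2\le j\le2T$. Here $c_1>0$ is a small constant, and on the finite graph $m^*$ means $m^{(T)}$.

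\begin{lemma}\label{key}
Let $\ve$ be small and $\ve^{10}\le y\le\ve$. For large $N$ and every good $x$,
\[
\PP_x\big(|\phi(X_{T_1})|>y\big)\le e^{-N\Lambda^{20}y^2},\qquad
\PP_x\big(X_{T_1}\text{ is central and not settled}\big)\le e^{-N\ve}.
\]
\end{lemma}

\begin{proof}
Suppose that one of the bounds fails along a subsequence, and put $\sigma=\Lambda^{20}y^2$ or $\sigma=\ve$, respectively. In the first case, restrict the event so that a fixed component of $\phi$ has a fixed sign and modulus above $y/2$. Take $\nu$ from Lemma~\ref{rare}, and put $m(s)=\E_\nu Z(s)$ and $r(s+1)=m(s+1)-\Phi(m(s))$.

For $s<T_1$,
\[
r_v(s+1)=\E_\nu\big[X_{s+1}-\Phi(X_s)\big]_v+\mu\big[\E_\nu p_v(X_s)-p_v(m(s))\big].
\]
The first term has mean square at most $\sigma$, by Hoeffding's lemma and the entropy inequality. The second is at most $\sqrt{d_v(s)}$ in modulus, by Pinsker's inequality. Thus $\langle r^2\rangle\le C\sigma$, and the same holds at later times, where only the second term occurs.

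By Eq.~(\ref{Lip}), $I_{d_0}(m(T_0))\le2\delta_0$. Let $\delta$ be the power of $2$ in $[\sigma^{0.6},2\sigma^{0.6})$. Apply Lemma~\ref{forced} successively at the levels $\delta'=2\delta_0,\delta_0,\dots,\delta$, with $\eta_s=\delta'^{\,0.3}$, and then repeatedly at level $\delta$. This is allowed because $\sigma\le\delta'^{\,5/3}$. The descent takes $O(\Lambda^3)$ steps, so for some fixed depth $d$,
\begin{equation}
I_d(m(s))\le\delta\qquad\text{for }T_1/2\le s\le T_1 .
\label{small}
\end{equation}

After time $T_1$ the force decays at almost all neurons. Call $v$ \emph{bad} if $K_v>C\Lambda/\log\Lambda$, or if $d_v(T_1+j)>\theta^{10T}$ for some $j\le2T$. For large $C$, the fraction of bad neurons is at most $\sigma\ve^{-o(1)}$. The fraction within distance $2T$ of a bad neuron is then at most $\sigma\ve^{-0.02}$. Neurons that are not bad have $h(p_v)\ge\theta^T$. Call $v$ \emph{$j$-clean} if no bad neuron lies within distance $j$ of it.

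We claim that $Z_v(T_1+j)$ has relative variance at most $\theta^{2j}$ when $v$ is $j$-clean. Assume this for $j$, and let $v$ be $(j+1)$-clean. Compare the law of its inputs with the product of their marginals. The entropy inequality and Eq.~(\ref{ES}) give
\begin{equation}
|r_v(T_1+j+1)|\le C\big(\theta^j\sqrt{d_v}+d_v\big)\le C\theta^j\sqrt{d_v},\qquad
\Var_\nu p_v(Z)\le(1+u)\kappa\theta^{2j}h(p_v(m))+Cd_v/u
\label{late}
\end{equation}
for $0<u\le1$. Since $d_v\le\theta^{10T}$, the relative variance of $p_v(Z)$ is at most $\kappa'\theta^{2j}$. Equation (\ref{CS}) completes the induction.

For the first bound, define $m'$ by keeping the force at time $T_1+j$, $j\ge1$, only at $j$-clean neurons. By induction, $m'$ equals $m$ at these neurons and stays in $[0,1]^N$. Apply Lemma~\ref{forced} to $m'$ on the last $\lceil L^2\rceil$ steps before time $T_1+R$, with
\[
\eta_s^2=C\sigma\delta^{-1}e^{L/(\log L)^{3/4}}\theta^{2(s-T_1)_+}.
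\]
Its hypotheses hold by Eqs.~(\ref{small}) and (\ref{late}). We add the difference between $m$ and $m'$, the force at time $T_1+R+1$, and the concentration error in Lemma~\ref{rare}. The result is
\[
|\E_\nu\phi(X_{T_1})|\le C\sigma^{0.6}+C\sigma\ve^{-0.02}+C\sqrt\sigma\,R\,\theta^Re^{L/(\log L)^{3/4}}.
\]
Since $L$ is of order $\Lambda$, the right side is $o(y)$. This contradicts the choice of the event.

For the second bound, let $\bar m$ be the tree average of $m(T_1)$. By Eqs.~(\ref{Lip}) and (\ref{small}) and the variance bound just proved,
\[
\langle|m(T_1+j)-\Phi^j\bar m|\rangle\le\ve^{0.2},\qquad \E_\nu\langle|Z(T_1+j)-m(T_1+j)|\rangle\le\theta^j+\ve^{0.2}.
\]
In particular, $\rho(\Phi^j\bar m)=\rho_c+O(\ve^{0.2})$ for $j\le2T$.

Now $\Phi^j\bar m$ is a function of the in-tree. Given $\T^k$, the subtrees at depth $k$ are independent, so its conditional variance is at most $\theta^{2k}$ for $j\ge k$. Its conditional mean evolves by $\Phi$ on $\T^k$, with the values $\rho_a(\Phi^j\bar m)$ prescribed at depth $k$. Passing from depth $k$ to the root one level at a time, this mean is within $C^k(\ve^{0.2}+\theta^j)$ of $m^{(k)}$ on average. Take $k$ to be a small multiple of $T$. For small $c_1$ we obtain $\E_\nu\langle|Z(T_1+j)-m^*|\rangle\le e^{-2c_1T}$ for $T/2\le j\le2T$. Summing over $j$ contradicts the fact that $X_{T_1}$ is never settled under $\nu$.
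\end{proof}

\emph{Single-neuron correlations.} Let time branch: two copies of the dynamics coincide up to some moment and then use independent randomness. Let $s$ and $s'$ be times on either branch. Denote by $t$ and $t'$ the last updates of $v$ up to $s$ and $s'$. If $t\ne t'$, the outcomes of these updates are independent given the inputs. Hence, on a tree with all means equal to $m^*$, the correlation coefficients of $X_s(v)$ and $X_{s'}(v)$ satisfy
\begin{equation}
c_v(s,s')=\PP(t=t')+\E\Big[\mathbf 1_{t\ne t'}\,f_v\big((c_u(t-1,t'-1))_{u\in\partial v}\big)\Big].
\label{corr}
\end{equation}
By the expansion used in Eq.~(\ref{ES}), $f_v$ is a multilinear polynomial with nonnegative coefficients, $f_v(0)=0$, and $f_v(1)\le\kappa$.

\begin{lemma}\label{twotime}
With time extended to $-\infty$, Eq.~(\ref{corr}) has a unique solution with $|c_v|\le1$. It decays exponentially in the number of steps separating $s$ and $s'$. If $x$ is settled, then for $s,s'\in[T,2T]$ the covariance of $X_s(v)$ and $X_{s'}(v)$ under $\PP_x$ differs from $h(m_v^*)c_v(s,s')$ by at most $e^{-c'T}$, on average over $v$.
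\end{lemma}

\begin{proof}
Let $c^0$ and $c^1$ be the solutions on $\T^k$ with the values $0$ and $1$ at depth $k$. Since the coefficients are nonnegative, any values in $[-1,1]$ at depth $k$ give a solution with $|c-c^0|\le c^1-c^0$. The polynomial $f_v$ is convex on each segment from a point of the unit cube to $(1,\dots,1)$. So, for $y$ in the cube and $u\in[0,1]$,
\[
1-f_v(1-uy)\ge u[1-f_v(1-y)]+(1-u)(1-\kappa)\ge[1-\kappa(1-u)]\,[1-f_v(1-y)].
\]
By induction, $1-c^1\ge(1-\kappa^k)(1-c^0)$ at the root. Thus $c^1-c^0\le\kappa^k$, which proves existence and uniqueness.

The delays $s-t$ and $s'-t'$ have geometric tails, and $f_v(c^0)\le\max_uc^0_u$. By induction, $c^0\le C^ke^{-c'j}$ when $s$ and $s'$ are $j$ steps apart. Taking $k$ to be a small multiple of $j$ proves the decay.

Under $\PP_x$, conditioning on the last updates gives the same recursion for the covariances, with the actual means $\Phi^sx$ in place of $m^*$. It is polynomial in the means and covariances of the inputs, with Lipschitz constant at most $C^{1+K_v}$. Iterate it through $k$ levels. In the limiting tree, sums over paths of products of these constants have $L^2$ norm at most $C^k$. The accumulated delay exceeds $T/2$ with probability at most $C^ke^{-c'T}$. At times after $T/2$ the means are within $e^{-c_1T}$ of $m^*$ on average, and $n-n_c=O(\ve^2)$. By the Cauchy--Schwarz inequality, the average error is at most $C^ke^{-c'T}+C\kappa^k$. Take $k$ to be a small multiple of $T$.
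\end{proof}

The same iteration shows that the limit in Eq.~(\ref{spectrum}) exists and equals $\E[h(m^*)c_o(0,s)\mid a]$.

\emph{Strength of the noise.} The predicted activity $y_t=\rho(\Phi^RX_t)$ satisfies
\begin{equation}
y_{t+1}=F(y_t)+\phi(X_t)+\zeta_{t+1}+O(\ve^{100}),
\label{Langevin}
\end{equation}
where $\zeta_{t+1}$ is the contribution of the uncrowded neurons to $\rho(\Phi^RX_{t+1})-\rho(\Phi^{R+1}X_t)$. Given $X_t$, it has mean zero, and the dependency graph of its terms has degrees less than $M$.

\begin{lemma}\label{strength}
For settled $x$ we have $N\E_x|\ell\cdot\zeta_{T+1}|^2=\Sigma(\omega)+o(1)$ and $N\E_x(\ell\cdot\zeta_{T+1})^2=\Sigma'+o(1)$. The bounded number $\Sigma'$ may depend on $\ve$ but not on $x$. Moreover, $S_a(\omega)>0$.
\end{lemma}

\begin{proof}
Put $\Delta_v(j)=(\Phi^jX_{T+1}-\Phi^{j+1}X_T)_v$. This is the martingale increment of $X_{T+1+j}(v)$ due to step $T+1$. On a tree, neurons $v$ and $v'$ are independent unless the path between them consists of two directed paths leaving a neuron $u$, possibly of length zero. In that case they are independent given the randomness in the in-tree of $u$.

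By multilinearity, the conditional mean of $X_{T+1+R}(v)$ given this randomness is affine in the trajectory of $u$. Let $G_{vu}(j)$ be the coefficient of $X_{T+1+j}(u)$. Taking the martingale increment removes the earlier times, so
\begin{equation}
\E\Delta_v(R)\Delta_{v'}(R)=\sum_{j,j'=0}^RG_{vu}(j)G_{v'u}(j')\,\E\Delta_u(j)\Delta_u(j').
\label{pairs}
\end{equation}

Let $K_u(j,j')$ be the stationary covariance of Lemma~\ref{twotime} at times $j$ and $j'$ after the branching, on different branches. Replace all means by $m^*$, and the last factor in Eq.~(\ref{pairs}) by $K_u(j,j')-K_u(j+1,j'+1)$. Then sum over all $v$ and $v'$ in the limiting tree, crowded or not. The error per neuron is at most $C^Re^{-c'T}=o(1)$. The result no longer depends on $x$, which defines $\Sigma'$.

The coefficient $G_{vu}$ depends only on the types along the path and on the side inputs to it. Given the type $a$ of $u$, it is independent of the in-tree of $u$. The targets of $u$ start a Poisson number of independent branches. The sum over $v,v'$ in different branches, including the cases $v=u$ or $v'=u$, therefore averages to a product of two means. These means are
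\[
\E\sum_v\frac{\ell_{a(v)}}{g_{a(v)}}G_{vu}(j)=\frac{\Psi_a}{g_a}\lambda^{R-1-j}\quad(j<R),\qquad \frac{\ell_a}{g_a}\quad(j=R).
\]
Indeed, the mean derivative across an edge leaving $u$ is $\Psi_a/(cg_a)$. The first step thus produces the vector $(\mu_e,\mu_i)\Psi_a/g_a$. Later steps multiply it by the Jacobian, and Eq.~(\ref{ell}) applies.

Since $K_u$ decays exponentially in $j+j'$,
\[
N\E_x|\ell\cdot\zeta_{T+1}|^2=\sum_a\frac{\Psi_a^2}{g_a}\sum_{j,j'\ge0}\lambda^{j'-j}\,\E\big[K_u(j,j')-K_u(j+1,j'+1)\mid a\big]+o(1).
\]
The inner sum telescopes along the diagonals to $S_a(\omega)$. It is also the limit of $\E|\sum_j\lambda^{-j}\Delta_u(j)|^2$. The neuron's own update contributes $\Delta_u(0)\lambda/(\lambda-1+\mu_a)$ to this last sum and is orthogonal to the rest. Hence $S_a(\omega)>0$.
\end{proof}

\emph{Reduced dynamics.} Put $k=2$ in Theorem 1 and $k=3$ in Theorem 2, and let $\NN=N\ve^{k+1}$. Let $\mathcal E$ be the event that the following hold at all times between $2T_1$ and $e^{\Lambda\NN}$.
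\begin{itemize}
\item[(E1)] Over any $\ve^{1-k}$ consecutive steps, $\sum|\phi(X_t)|^2\le\ve^{k+1}/\Lambda$ and $\sum|\zeta_t|^2\le\ve^{2.5}$.
\item[(E2)] For $j\le2T$, $|\rho(X_{t+j})-\rho(\Phi^jX_t)|\le\ve^{1.2}$.
\item[(E3)] If $X_{t-T}$ is central, the second moments of $\sqrt N\,\ell\cdot\zeta_{t+1}$ given $X_t$ are $\Sigma(\omega)+o(1)$ and $\Sigma'+o(1)$.
\end{itemize}
We claim that $\PP(\mathcal E^c)\le e^{-2\Lambda\NN}$. By Lemma~\ref{good}, all states may be assumed good. Let $\hat\phi_t=\min\{|\phi(X_t)|,\ve\}$ if $X_{t-T_1}$ is good, and $\hat\phi_t=0$ otherwise. Lemma~\ref{key}, for dyadic $y$, gives
\[
\E\big[\exp(N\Lambda^{19}\hat\phi_t^2)\mid X_{t-T_1}\big]\le\exp(N\ve^{19}).
\]
H\"older's inequality over the residue classes modulo $T_1$ then shows that the first part of (E1) fails in a given interval with probability at most $e^{-\Lambda^{13}\NN}$. The sub-Gaussian bound gives failure probability at most $\exp(-N\ve^{2.6})$ for its second part and for (E2).

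The moments in (E3) are averages of terms bounded by $CM$. Given $X_{t-T}$, their dependency graph has degrees less than $M$. They are therefore within $\ve^{0.1}$ of their means except with probability $e^{-N\ve}$, and Lemmas~\ref{key} and \ref{strength} identify these means. A union bound over times proves the claim.

During the first $3T_1$ steps, the activity is $\rho_n$ up to an error that vanishes as $N\to\infty$, by the law of large numbers. Afterwards, on $\mathcal E$, Eq.~(\ref{Langevin}) and (E2) give
\begin{equation}
\rho(X_{t+1})=F(\rho(X_t))+O(\ve^{1.2}).
\label{orbit}
\end{equation}
This proves the last assertion of Theorem 1. It also shows that $X_{t-T}$ is central as long as $y$ has stayed within $O(\ve)$ of $\rho_c$.

For each bifurcation we shall choose a polynomial coordinate $z$ with gradient $\ell+O(\ve)$ in this region. We put $x_t=\lambda_*^{-t}z(y_t)/\ve$, where $\lambda_*=1$ or $\lambda_n/|\lambda_n|$, respectively. Its deterministic increment will be $\ve^{k-1}[W(x_t)+O(\ve)]$, where $W+\nabla U$ is orthogonal to $\nabla U$ for a potential $U$. We identify $\mathbb C$ with $\mathbb R^2$, use the slow time $\tau=\ve^{k-1}t$, and stop $x_t$ when it leaves a fixed bounded domain. By Eq.~(\ref{Langevin}),
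\[
x_{t+1}-x_t=\ve^{k-1}W(x_t)+\tilde\zeta_{t+1}/\ve+\text{error},\qquad \tilde\zeta_{t+1}=\lambda_*^{-t-1}\nabla z(F(y_t))\cdot\zeta_{t+1}.
\]
By (E1), the absolute errors and the squared increments sum to $o(1)$ over bounded intervals of $\tau$.

Let $u$ be a continuous function of $x$ and $\tau$. Define the martingale
\[
\mathcal M=\prod_t\frac{\exp(N\ve^k\,u\cdot\tilde\zeta_{t+1})}{\E[\exp(N\ve^k\,u\cdot\tilde\zeta_{t+1})\mid X_t]}.
\]
We set $u=0$ at steps where $N\E[|\tilde\zeta_{t+1}|^2\mid X_t]>2\Sigma(\omega)$; there are none on $\mathcal E$. By the cumulant bound, the logarithm of each denominator equals its Gaussian term up to $O(NM^2\ve^{3k})=o(N\ve^{2k})$. In the Hopf case, the part containing $\Sigma'$ has the factor $\lambda_*^{-2t}$. It averages out, because $\lambda^2\ne1$ and $u$ changes by $o(1)$ per step. Thus on $\mathcal E$, over bounded intervals of $\tau$,
\begin{equation}
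\frac{\log\mathcal M}{\NN}=\int u\cdot(dx-W\,d\tau)-\frac{\Sigma_0}2\int|u|^2d\tau+o(1),
\label{action}
\end{equation}
where the integrals denote Riemann sums. Here $\Sigma_0=\Sigma(0)$ for the saddle-node bifurcation and $\Sigma_0=\Sigma(\omega)/2$ for the Hopf bifurcation. We draw two conclusions, following the scheme of Freidlin and Wentzell \cite{FW}.

(A) Consider a closed interval or annulus on which $\nabla U\ne0$, and across which $U$ rises by $\Delta U$. With $u=2\nabla U/\Sigma_0$, the right side of Eq.~(\ref{action}) is $2/\Sigma_0$ times the increment of $U$, up to $o(1)$. By Doob's inequality, an uphill crossing of bounded duration starts at a given step, on $\mathcal E$, with probability at most $\exp[-\NN(2\Delta U/\Sigma_0-o(1))]$. With $u=\nabla U/\Sigma_0$, a stay of duration $\tau$ in the region has probability at most $\exp[-\NN(c'\tau-C)]$, which is smaller for large fixed $\tau$. Hence, for any $\eta>0$, with probability tending to one there is no crossing before time $\exp[\NN(2\Delta U/\Sigma_0-\eta)]$.

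(B) Suppose that from every point of the closed domain, some continuous control $u(\tau)$ with $\frac12\Sigma_0\int|u|^2d\tau\le\mathcal A$ carries the solution of $dx/d\tau=W+\Sigma_0u$ strictly outside. By compactness, finitely many controls suffice. By Doob's inequality, with probability tending to one, the probability of $\mathcal E^c$ given the past never exceeds $e^{-\Lambda\NN}$.

Given such a past, with no exit so far, tilt the future by $\mathcal M$. The tilted law has relative entropy $O(\NN)$, so it gives $\mathcal E^c$ probability $O(1/\Lambda)$. By the cumulant bound, under this law $\tilde\zeta$ has variance tending to zero as $N\to\infty$, and its mean adds the drift $\Sigma_0u+o(1)$ after averaging. So $x$ follows the controlled solution and exits, with $\log\mathcal M\le\NN(\mathcal A+o(1))$. The original conditional probability of exit is therefore at least $e^{-\NN(\mathcal A+o(1))}$. Repeating the attempt, we find that the exit occurs before time $e^{\NN(\mathcal A+\eta)}$ with probability tending to one.

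\emph{Saddle-node bifurcation.} The right eigenvector is $(1,1)$. Put $\ell_0=\ell_e+\ell_i=\Psi_e/\mu_e+\Psi_i/\mu_i$. The trace of the Jacobian shows that the other eigenvalue is $\lambda'=1-\mu_e\mu_i\ell_0$, so $\ell_0>0$. Let $z_0=\ell\cdot(\rho-\rho_c)$, and let $w$ be the linear coordinate of the stable direction. Since $|\lambda'|<1$, adding multiples of $z_0w$ and $w^2$ to $z_0$ removes these monomials from its increment. By Eq.~(\ref{ell}), the resulting coordinate obeys
\begin{equation}
z\mapsto z-\Psi_n\ve^2+\frac{\Psi''}{2\ell_0^2}z^2+O\big((|z|+|w|+\ve)^3\big).
\label{SN}
\end{equation}
On $\mathcal E$, the stable coordinate remains $O(\max z^2+\ve^{1.2})$. Thus $W=-U'$, with
\[
U(x)=\Psi_nx-\frac{\Psi''x^3}{6\ell_0^2}.
\]
The minimum and the maximum are at $\mp x_+$, where $x_+=\ell_0(2\Psi_n/\Psi'')^{1/2}$. Their difference in height is $\Delta U=\frac43\Psi_nx_+$, and $2\ve^3\Delta U/\Sigma_0$ is the barrier (\ref{BSN}).

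Take the domain $|x|<x_1$ with a large constant $x_1$. By (E2), the process must leave it before $t_b$. Statement (A) gives the lower bound in Eq.~(\ref{law}). It also excludes an exit to the left during the times considered, since $U(-x_1)$ is large.

In (B), choose $\Sigma_0u=2\max\{U',0\}+\eta'$ along the controlled path. The velocity is then $|U'|+\eta'$, and the action is at most $2\Delta U/\Sigma_0+O(\eta')$. So $x$ reaches $x_1$ before time $e^{(1+\eta/2)NB}$.

During the next $1/\ve$ steps, $\zeta$ tends to zero in probability as $N\to\infty$, by the strong Markov property. By (E1), the terms $\phi$ add up to $o(\ve)$. Equation (\ref{SN}) increases $z$ by at least $c'z^2$ per step while $z$ lies between $x_1\ve/2$ and a small constant. For large $x_1$, this constant is therefore reached within these steps, with $w$ much smaller than $z$. For small $A_0$, (E2) shows that $t_b$ occurs at most $R$ steps later. This proves Theorem 1.

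\emph{Supercritical Hopf bifurcation.} Use the coordinate in Eq.~(\ref{normal}). Passing to a subsequence, we may assume that $\gamma_r/A^2\to b_0\ge0$. Then
\[
W(x)=-\big[b_0+(b+ib')|x|^2\big]x,\qquad U(x)=\frac{b_0|x|^2}2+\frac{b|x|^4}4 .
\]
Take the domain $|x|<1+\eta'$. By (E2), the annulus $\eta'\le|x|\le1-\eta'$ must be crossed before $t_b$, and $t_b$ occurs at most $R$ steps after the exit from the domain. Statement (A) gives the lower bound. In (B), use the outward radial control with $\Sigma_0|u|=2|\nabla U|+\eta'$, starting in any direction if $x=0$. Its action is at most $2U(1)/\Sigma_0+O(\eta')$. Since $2A^4U(1)/\Sigma_0$ is asymptotic to the barrier (\ref{BH}), this proves Theorem 2.

To conclude, near both bifurcations the waiting times of the sparse network have the Landau form, for every mean degree and coupling strength, and the temperature is given by Eq.~(\ref{Sigma}). This temperature cannot be read from the rate equations. For example, if $\mu_e=\mu_i=1$, Eq.~(\ref{corr}) gives $S_a=\E h(m^*)$. A network rewired at every step has the same rate equations but the strictly larger value $h(\rho_c)$, so in this case fixed wiring raises the barrier. Our results concern the leading term of the exponent, for discrete time and $\kappa<1$. They do not give the barrier far from the critical point, or the behavior when $n_c-n$ shrinks with $N$.

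\end{document}
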